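\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{theorem*}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Xcal}{\mathcal{X}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Cdim}{C}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\title{When does generation imply prediction?\\ Uniform generation of definable classes}
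\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{lrt24} proved that uniform generatability of a hypothesis class is incomparable with its PAC and online learnability. We ask whether this remains true for all the classes that can be defined in one mathematical structure, taken together. For prediction the relevant dividing lines are known: NIP for PAC learning and stability for online learning. We find the dividing line for generation. Every definable class can be generated with arbitrarily high confidence from a fixed number of examples if and only if the structure lacks Keisler's finite cover property. Hence, for structures, generation \emph{strictly implies} online learning. If the number of examples may grow with the confidence, an NIP structure is generatable exactly when it has uniform finiteness. Finally, we determine the rate over the reals. After any $n$ distinct examples from a semialgebraic set of degree $D$ in dimension $m$, a generator that does not know $D$ is correct forever with probability at least $1-9Dn^{-1/m}$. This failure probability is optimal up to a factor depending only on $m$. For every o-minimal class, including fixed neural network architectures, the rate is $O(n^{-1/k})$, where $k$ is the dimension of the supports.
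\end{abstract}

\section{Introduction}

A generator sees positive examples of an unknown hypothesis, chosen by an adversary, and must produce new ones \citep{km24}. \cite{lrt24} characterized the classes for which a bounded number of examples suffices, and compared this property with prediction. They found no implication in either direction. Some classes are uniformly generatable and not PAC learnable, while others are online learnable and not uniformly generatable.

Their basic example of the first kind is fragile. All its hypotheses share an infinite set of positive examples, and the class stops being uniformly generatable once that set is deleted. Hypothesis classes are usually assembled from a stock of primitives, such as arithmetic, comparisons and activation functions, and one would like a guarantee for everything that can be assembled. For prediction, model theory gives such guarantees. All classes definable in a structure are PAC learnable exactly when the structure is NIP \citep{laskowski}, and they are all online learnable exactly when it is stable \citep{cf19}. This paper asks the corresponding question for generation.
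\begin{quote}
\emph{In which structures is every definable class generatable from a bounded number of examples, and are generation and prediction still incomparable there?}
\end{quote}

One adjustment is needed. Every infinite structure defines the class of complements of single points. This class is not uniformly generatable, because the adversary can delete the point that a deterministic generator is about to output. Randomization removes this obstacle. We therefore keep the requirement that the generator never errs after seeing $n$ distinct examples, but allow it to fail with small probability. We write $\delta_n(\Hcal)$ for the infimum of the achievable failure probabilities. The examples remain adversarial.

\subsection{Main Contributions}

\begin{itemize}
\item[(1)] We characterize the structures in which the number of examples need not depend on the confidence.

\begin{theorem*}[Informal]
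Every class $\Hcal$ definable in $M$ has $\delta_n(\Hcal)=0$ for some $n$ if and only if $M$ does not have the finite cover property.
\end{theorem*}

There is an equivalent form with no randomness: in every definable class, the finite subclasses have bounded Closure dimension. There is also a gap: if every definable class has $\delta_n=o(1/n)$, then each has $\delta_n=0$ eventually. Structures without the finite cover property are stable, so this kind of generation implies online and PAC learnability. The converse fails.

\item[(2)] When the number of examples may depend on the confidence, we identify what must be added to PAC learnability to obtain generation.

\begin{theorem*}[Informal]
Let $M$ be NIP. Every definable class has $\delta_n\to0$ if and only if the finite members of each definable family have bounded size. Otherwise some definable class has $\delta_n=1$ for all $n$.
\end{theorem*}

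We then determine all possible combinations of these generation and prediction properties.

\item[(3)] Our main technical result is the optimal rate over the reals. Let $\Hcal_{m,D}$ be the class of infinite sets in dimension $m$ that are described by the signs of polynomials whose degrees sum to at most $D$.

\begin{theorem*}[Informal]
Let $m,D\ge2$. Then $\delta_n(\Hcal_{m,D})=1$ for $n\le D^m$, and for $n>D^m$,
\[
\frac{D}{6m\,n^{1/m}}\le\delta_n(\Hcal_{m,D})\le\frac{9D}{n^{1/m}}.
\]
\end{theorem*}

The hypotheses need not be convex or have interior, and the data need not be in general position. The upper bound rests on a geometric fact. Given any $n$ points in $\R^m$, one can choose one of them at random and move it at random so that every polynomial $p$ changes sign with probability at most $3e\deg(p)\,n^{-1/m}$.

\item[(4)] We extend the rate to o-minimal structures. A definable class whose hypotheses have dimension at most $k$ has $\delta_n=O(n^{-1/k})$, and this exponent is optimal. The ambient dimension and the number of parameters affect only the constant.
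\end{itemize}

Our results concern sample complexity. We do not claim that the generators are efficient.

\subsection{Related Works}

Generation in the limit is due to \cite{km24}. The Closure dimension and the comparison with prediction are due to \cite{lrt24}. The closest later works are \cite{lrt26b} and \cite{lt26}, who show that finite Littlestone dimension gives generators with sublinearly many mistakes. Their implication runs from prediction to a relaxed form of generation. Ours in Contribution (1) runs the other way, and the rates in Contributions (3) and (4) cover classes of infinite Littlestone dimension. \cite{arenas} study the sample complexity of finite families of formal languages. Uniform generation with a failure probability appears in the work of \cite{mvyz} on privacy, and \cite{wy26} use a Helly-type number to study private uniform generation. \cite{lrt26a} treat continuous example spaces with a metric notion of novelty, whereas we keep the original one. To our knowledge, none of this literature characterizes generatable structures or gives rates for semialgebraic classes.

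The finite cover property was introduced by \cite{keisler}, and \citet[Section II.4]{shelah} proved that its absence implies stability. \cite{cf20} relate it to learning with equivalence queries. We use two standard model-theoretic ideas: extracting ladders, and bounding alternation along indiscernible sequences \citep[Chapter 2]{simon}. \cite{kratsios} use o-minimality to show that a wide range of network architectures are PAC learnable.

Our geometric argument descends from spanning trees of low crossing number \citep{cw89}. For hyperplanes, such a tree already yields a generator with rate $O_m(n^{-1/m})$: interpolate along a random edge. See \cite{kms} for a construction by polynomial partitioning, \cite{harpeled} for one by linear programming, and \cite{ty24} for partitions with few parts crossed by any hypersurface. These results group the \emph{given} points. A generator needs \emph{new} points, and in higher degree interpolation fails, for instance when the data lie on a circle. We borrow from this literature the plan of dualizing and then proving a packing bound, and we count by random sampling as in \cite{cs89}. The packing bound we need is Lemma~\ref{lem:walk}.

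\section{Preliminaries}

\subsection{Notation}

The example space $\Xcal$ is countably infinite. We identify a hypothesis with its set of positive examples, and a \emph{class} $\Hcal$ is a collection of infinite subsets of $\Xcal$. For finite $S\subseteq\Xcal$, let $\Hcal(S):=\{h\in\Hcal:S\subseteq h\}$, and call $S$ \emph{realizable} if $\Hcal(S)\ne\emptyset$. An \emph{$n$-set} is a set with $n$ elements. We write $[N]:=\{1,\dots,N\}$ and $x_{1:s}:=(x_1,\dots,x_s)$.

\subsection{Generatability}

A \emph{generator} $\Gcal$ maps finite sequences of examples to examples. Given $h$ and a stream $x_1,x_2,\ldots\in h$, we say that $\Gcal$ \emph{fails after $n$ examples} if $\Gcal(x_{1:s})\notin h\setminus\{x_1,\dots,x_s\}$ for some $s$ with $|\{x_1,\dots,x_s\}|\ge n$. A class is \emph{uniformly generatable} if for some $n$ there is a generator that never fails after $n$ examples.

The \emph{Closure dimension} $\Cdim(\Hcal)$ is the supremum of the sizes of the realizable sets $S$ for which $\bigcap\Hcal(S)$ is finite. \cite{lrt24} proved that $\Hcal$ is uniformly generatable if and only if $\Cdim(\Hcal)<\infty$.

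A \emph{randomized} generator also depends, measurably, on a private random seed.

\begin{definition}[Failure Probability]
Let
\[
\delta_n(\Hcal):=\inf_{\Gcal}\ \sup_{h\in\Hcal}\ \sup_{x_1,x_2,\ldots\in h}\ \Pr[\Gcal\text{ fails after $n$ examples}],
\]
where $\Gcal$ ranges over randomized generators. The class $\Hcal$ is \emph{almost uniformly generatable} if $\delta_n(\Hcal)=0$ for some $n$. It is \emph{probably generatable} if $\delta_n(\Hcal)\to0$.
\end{definition}

The sequence $\delta_n$ is non-increasing, and
\[
\text{uniformly generatable}\implies\text{almost uniformly generatable}\implies\text{probably generatable}.
\]
We will bound $\delta_n$ through the following observation.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] Suppose that for every realizable $n$-set $S$ there is a random infinite set $Y$ with $\Pr[Y\not\subseteq h]\le\delta$ for all $h\in\Hcal(S)$. Then $\delta_n(\Hcal)\le\delta$.
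\item[(ii)] Suppose that $S$ is finite, $|S|\ge n$, and some finitely supported random $h\in\Hcal(S)$ omits each $y\notin S$ with probability at least $q$. Then $\delta_n(\Hcal)\ge q$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), draw $Y$ from the first $n$ distinct examples, and from then on output the first unseen element of $Y$ in a fixed enumeration of $\Xcal$. For (ii), use a stream that lists $S$ and then repeats. The output at time $|S|$ is independent of $h$, so it is wrong with probability at least $q$ on average over $h$.
\end{proof}

\subsection{Definability}

A \emph{structure} $M$ is a countably infinite first-order structure with equality. A formula $\varphi(x;y)$, with tuples of variables $x,y$ of lengths $m,l$ and possibly with constants from $M$, determines a \emph{definable family}
\[
\Fcal_\varphi:=\bigl\{\{a\in M^m:M\models\varphi(a;b)\}:b\in M^l\bigr\}.
\]
Its infinite members form the \emph{definable class} $\Hcal_\varphi$ over $\Xcal=M^m$. A finite union of definable families on $M^m$ is a definable family. We say that $M$ is almost uniformly generatable, probably generatable, PAC learnable or online learnable if all its definable classes are.

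The \emph{Helly number} of a family is the least $k$ such that every finite subfamily with empty intersection contains at most $k$ members with empty intersection. A \emph{ladder of length $\ell$} consists of points $a_1,\dots,a_\ell$ and members $h_0,\dots,h_\ell$ with $a_i\in h_j\iff i>j$.

\begin{definition}[Dividing Lines]
A structure
\begin{itemize}
\item is \emph{NIP} if every definable family has finite VC dimension;
\item is \emph{stable} if in every definable family the ladders have bounded length;
\item is \emph{NFCP} (lacks the finite cover property) if every definable family has finite Helly number;
\item has \emph{uniform finiteness} if in every definable family the finite members have bounded size.
\end{itemize}
\end{definition}

Discarding the finite members of a family loses nothing, because they can be padded. Given $\varphi(x;y)$, let
\[
\varphi^\sharp(x,u;\,y,w,w'):=\bigl(u=w\wedge\varphi(x;y)\bigr)\vee u=w'.
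\]
For $h\in\Fcal_\varphi$ and $c\ne c'$ in $M$, the class $\Hcal_{\varphi^\sharp}$ contains $(h\times\{c\})\cup(M^m\times\{c'\})$. In particular, its trace on $M^m\times\{c\}$ contains a copy of $\Fcal_\varphi$.

\begin{lemma}[Padding]\label{lem:pad}
Suppose $k$ members of $\Fcal_\varphi$ intersect in exactly $n\ge1$ points. Then $\delta_n(\Hcal_{\varphi^\sharp})\ge1/k$, and $\Hcal_{\varphi^\sharp}$ has a finite subclass of Closure dimension at least $n$.
\end{lemma}

\begin{proof}
Let $S=h_1\cap\dots\cap h_k$. Fix $c\in M$ and an $L$-set $W\subseteq M\setminus\{c\}$ with $L\ge2$. The hypotheses $(h_i\times\{c\})\cup(M^m\times\{c'\})$, for $i\in[k]$ and $c'\in W$, intersect in $S\times\{c\}$. This gives the second claim. For uniformly random $(i,c')$, every other point is omitted with probability at least $\min\{1/k,1-1/L\}$. Apply Lemma~\ref{lem:basic}(ii) and let $L\to\infty$.
\end{proof}

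\subsection{Existing Results in Prediction}

A countable class is PAC learnable if and only if its VC dimension is finite \citep{vc71}. It is online learnable if and only if its Littlestone dimension is finite \citep{littlestone}, which holds if and only if its ladders have bounded length \citep[see][]{cf19}. By padding, a structure is therefore PAC learnable exactly when it is NIP, and online learnable exactly when it is stable. We also use uniform convergence in the following form.

\begin{theorem}[\cite{vc71}]\label{thm:vc}
For all $d$ and $\eta>0$ there is $L$ with the following property. For every family $\Fcal$ with $\VC(\Fcal)\le d$ and every probability measure $\mu$, there are points $y_1,\dots,y_L$, in any prescribed set of full measure, such that $\bigl|\mu(h)-\frac1L|\{i:y_i\in h\}|\bigr|\le\eta$ for all $h\in\Fcal$.
\end{theorem}

We apply this only on countable spaces and to o-minimal families, where its measurability conditions hold.

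\section{Characterizations of Generatable Structures}

\subsection{Almost Uniform Generatability}

We begin with the obstruction. A large minimal family with empty intersection becomes a family with a large finite intersection once a single point is added to each member.

\begin{lemma}[Necessity in Theorem~\ref{thm:nfcp}]\label{lem:nec}
If $M$ is not NFCP, then some definable class has $\delta_n\ge1/n$ for infinitely many $n$, and has finite subclasses of arbitrarily large Closure dimension.
\end{lemma}

\begin{proof}
Let $\Fcal_\varphi$ have infinite Helly number. For arbitrarily large $n$ it has an inclusion-minimal subfamily $h_1,\dots,h_n$ with empty intersection. Choose $a_i\in\bigcap_{j\ne i}h_j$. Then $a_i\notin h_i$, so the $a_i$ are distinct. Since every point lies outside some $h_i$,
\[
\bigcap_{i=1}^n\bigl(h_i\cup\{a_i\}\bigr)=\{a_1,\dots,a_n\}.
\]
Apply Lemma~\ref{lem:pad} to the formula $\varphi(x;y)\vee x=z$, with parameters $y,z$.
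\end{proof}

For sufficiency we use two consequences of NFCP. The second is Shelah's theorem that NFCP implies stability, whose short proof we include.

\begin{lemma}\label{lem:helly}
Let $M$ be NFCP and let $\Fcal$ be a definable family.
\begin{itemize}
\item[(i)] There is $k$ such that every intersection of finitely many members of $\Fcal$ is infinite or has at most $k$ points.
\item[(ii)] The ladders in $\Fcal$ have bounded length.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $k$ be the Helly number of the definable family of sets $h\setminus\{a\}$ with $h\in\Fcal$. Suppose $A=h_1\cap\dots\cap h_s$ is finite and nonempty. The sets $h_i\setminus\{a\}$, for $i\in[s]$ and $a\in A$, have empty intersection, so at most $k$ of them already do. Each omits only one point of $A$. Hence $|A|\le k$.

(ii) Given a ladder of length $\ell$, let $g_i:=(h_0\setminus h_\ell)\setminus(h_{i-1}\setminus h_i)$ for $i\in[\ell]$. Every point of $h_0\setminus h_\ell$ lies in some $h_{i-1}\setminus h_i$, so $\bigcap_i g_i=\emptyset$. On the other hand, $a_i\in g_j$ for all $j\ne i$. Thus $\ell$ is at most the Helly number of the definable family of all such combinations of four members of $\Fcal$.
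\end{proof}

Part (i) does not make $\bigcap\Hcal(S)$ infinite, as the complements of points show. It does give a sequence that eventually stays inside each consistent hypothesis. Part (ii) lets us thin this sequence until the number of exceptions is bounded.

\begin{lemma}[Sufficiency in Theorem~\ref{thm:nfcp}]\label{lem:suff}
Let $M$ be NFCP and let $\Hcal$ be a definable class. There are $d,b\in\N$ such that every realizable $d$-set $S$ admits an infinite set $Y$ with $|Y\setminus h|\le b$ for all $h\in\Hcal(S)$.
\end{lemma}

\begin{proof}
Take $k$ from Lemma~\ref{lem:helly}(i), and take $\ell$ such that $\Hcal$ has no ladder of length $\ell$. Let $d=k+1$ and $b=\ell-1$. Enumerate the countable set $\Hcal(S)$ as $h_1,h_2,\dots$, with repetitions if necessary. Each intersection $h_1\cap\dots\cap h_s$ contains $S$, so it is infinite. Choose distinct points $y_s\in h_1\cap\dots\cap h_s$. Every member of $\Hcal(S)$ contains all but finitely many of them.

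Call an $\ell$-subset of $\{y_1,y_2,\dots\}$ \emph{bad} if it is disjoint from some member of $\Hcal(S)$. By Ramsey's theorem there is an infinite subset $Y$ in which either no $\ell$-subset is bad or every $\ell$-subset is bad. In the first case we are done.

In the second case, take any $g_0\in\Hcal(S)$. For $i=1,\dots,\ell$, choose $a_i\in Y\cap g_0\cap\dots\cap g_{i-1}$, which is cofinite in $Y$, and then choose $g_i\in\Hcal(S)$ disjoint from $\{a_1,\dots,a_i\}$. This is a ladder of length $\ell$, a contradiction.
\end{proof}

Together, these lemmas give the characterization.

\begin{theorem}[Characterization of Almost Uniform Generatability]\label{thm:nfcp}
For a structure $M$, the following are equivalent.
\begin{itemize}
\item[(i)] $M$ is NFCP.
\item[(ii)] $M$ is almost uniformly generatable.
\item[(iii)] Every definable class has $\delta_n=o(1/n)$.
\item[(iv)] Every definable class $\Hcal$ has $\sup\{\Cdim(\Hcal'):\Hcal'\subseteq\Hcal\text{ finite}\}<\infty$.
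\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Split the set $Y$ of Lemma~\ref{lem:suff} into $L$ infinite parts and choose one uniformly. For each $h\in\Hcal(S)$, at most $b$ parts are not contained in $h$. Hence $\delta_d\le b/L$ for every $L$, which gives (ii). Lemma~\ref{lem:helly}(i) gives (iv). Clearly (ii) implies (iii). By Lemma~\ref{lem:nec}, each of (iii) and (iv) implies (i).
\end{proof}

\subsection{Probable Generatability}

Theorem~\ref{thm:nfcp} excludes every structure with an infinite linear order. We now show that many such structures are probably generatable. We first reduce generating forever to generating once.

Fix a family $\Fcal$ and an integer $\ell>\VC(\Fcal)$. Call a sequence of points \emph{homogeneous} if $\Fcal$ realizes the same set of patterns in $\{0,1\}^\ell$ on all its subsequences of length $\ell$. By Ramsey's theorem, long sequences have long homogeneous subsequences, and infinite sequences have infinite ones. The following fact is standard.

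\begin{lemma}\label{lem:alt}
Along a homogeneous sequence, membership in any $h\in\Fcal$ changes fewer than $2\ell$ times.
\end{lemma}

\begin{proof}
Otherwise the labels given by $h$ contain an alternating string of length $2\ell$, which contains every string in $\{0,1\}^\ell$ as a subsequence. By homogeneity, $\Fcal$ then shatters $\ell$ points.
\end{proof}

\begin{definition}[One-step Error]
Let $S$ be realizable. A function $\beta:\Hcal(S)\to[0,\infty)$ is \emph{attainable at $S$} if for every finite $F\subseteq\Xcal$ there is a random point $y\in\Xcal\setminus F$ with $\Pr[y\notin h]\le\beta(h)$ for all $h\in\Hcal(S)$. Let $\varepsilon_n(\Hcal)$ be the infimum of the constants that are attainable at every realizable $n$-set.
\end{definition}

Drawing independent points would accumulate error. Instead, we draw a large batch whose points are usually all valid or all invalid. We then feed the batch back as a larger sample.

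\begin{lemma}[From One Example to Infinitely Many]\label{lem:amp}
Suppose $\VC(\Hcal)<\infty$ and $\varepsilon_n(\Hcal)\to0$. If $\beta$ is attainable at $S$, then for every $\eta>0$ there is a random infinite set $Y$ with $\Pr[Y\not\subseteq h]\le\beta(h)+\eta$ for all $h\in\Hcal(S)$. In particular, $\delta_n(\Hcal)\le\varepsilon_n(\Hcal)$.
\end{lemma}

\begin{proof}
We first prove the claim for a random $N$-set, with $N$ arbitrary, in place of an infinite set. By attainability and Theorem~\ref{thm:vc}, there are $L$ and tuples $(y^s_1,\dots,y^s_L)$, $s\in\N$, such that each tuple avoids all entries of the earlier tuples and
\[
\tfrac1L\,|\{i:y^s_i\notin h\}|\le\beta(h)+\eta/2\qquad\text{for all }s\text{ and all }h\in\Hcal(S).
\]
Fix $\ell>\VC(\Hcal)$. After passing to a subsequence $L$ times, we may assume that each sequence $(y^s_i)_{s\in\N}$ is homogeneous. Let $Q\ge4\ell/\eta$. Choose $i\in[L]$ and $q\in\{0,\dots,Q-1\}$ uniformly and independently, and output
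\[
\{y_i^{qN+1},\dots,y_i^{qN+N}\}.
\]
The first point lies outside $h$ with probability at most $\beta(h)+\eta/2$. By Lemma~\ref{lem:alt}, membership in $h$ is non-constant on the output with probability at most $2\ell/Q\le\eta/2$. This proves the finite version.

Now choose $n_1<n_2<\cdots$ with $\varepsilon_{n_j}(\Hcal)<\eta2^{-j-1}$. Use the finite version to draw an $n_1$-set $S_1$ with $\Pr[S_1\not\subseteq h]\le\beta(h)+\eta/2$ for all $h\in\Hcal(S)$. Given a realizable $S_j$, use it again to draw an $n_{j+1}$-set $S_{j+1}$ with $\Pr[S_{j+1}\not\subseteq h\mid S_j]\le\eta2^{-j-1}$ for all $h\in\Hcal(S_j)$. If $S_j$ is not realizable, let $S_{j+1}$ be any $n_{j+1}$-set. The set $Y=\bigcup_jS_j$ is infinite, and summing over the first $j$ with $S_j\not\subseteq h$ gives the bound. The last claim follows from Lemma~\ref{lem:basic}(i).
\end{proof}

To generate once, we insert new points into a homogeneous sequence of examples. Uniform finiteness guarantees that there is room to do so.

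\begin{lemma}[Sufficiency in Theorem~\ref{thm:nip}]\label{lem:nip}
If $M$ is NIP and has uniform finiteness, then $\varepsilon_n(\Hcal_\varphi)\to0$ for every $\varphi$.
\end{lemma}

\begin{proof}
Fix $\ell>\VC(\Fcal_\varphi)$ and $N\in\N$. For $a=(a_1,\dots,a_N)$, let $R_N(a;y_1,\dots,y_N)$ be a formula stating that the sequence $a_1,y_1,\dots,a_N,y_N$ is homogeneous for $\Fcal_\varphi$. For $i=N,\dots,1$, uniform finiteness gives $K_i$ such that whenever $R_i(a;y_1,\dots,y_i)$ has at least $K_i$ solutions in $y_i$, it has infinitely many. Let $R_{i-1}(a;y_1,\dots,y_{i-1})$ be the formula stating that there are at least $K_i$ such solutions. Put $K=\max_iK_i$.

If $n$ is large enough, every realizable $n$-set $S$ contains a homogeneous sequence of $N(K+1)$ distinct points. Write it as $a_1,B_1,\dots,a_N,B_N$, where each block $B_i$ has $K$ points. Then $R_N(a;y_1,\dots,y_N)$ holds for all choices $y_i\in B_i$. By downward induction, $R_i$ holds for all choices from the first $i$ blocks. In particular, $R_0(a)$ holds.

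Given a finite set $F$, we can therefore choose $y_1,\dots,y_N\notin F$ one at a time so that $R_i(a;y_1,\dots,y_i)$ holds for each $i$. Any $h\in\Hcal_\varphi(S)$ contains every $a_i$, so by Lemma~\ref{lem:alt} it omits $y_i$ for fewer than $2\ell$ indices $i$. A uniformly random $y_i$ shows that $\varepsilon_n\le2\ell/N$.
\end{proof}

\begin{theorem}[Characterization of Probable Generatability under NIP]\label{thm:nip}
An NIP structure is probably generatable if and only if it has uniform finiteness. Every structure without uniform finiteness has a definable class with $\delta_n=1$ for all $n$.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemmas~\ref{lem:nip} and~\ref{lem:amp}. If $\Fcal_\varphi$ has arbitrarily large finite members, then Lemma~\ref{lem:pad} with $k=1$ gives $\delta_n(\Hcal_{\varphi^\sharp})=1$ for arbitrarily large $n$, and hence for all $n$.
\end{proof}

\section{Generation Implies Prediction}

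We can now compare the two tasks at the level of structures.

\begin{theorem}[Generation and Prediction for Structures]\label{thm:land}
Every almost uniformly generatable structure is online learnable, and hence PAC learnable. All other combinations occur, as shown below. Each structure is placed according to the strongest generation property and the strongest prediction property that it has.
\begin{center}\upshape
\begin{tabular}{l|ccc}
 & online learnable & PAC learnable & neither\\\hline
almost uniformly generatable & $(\overline{\mathbb Q},+,\cdot)$ & impossible & impossible\\
probably generatable & $E^\ast$ & $(\mathbb Q,<)$ & $\Gamma^\ast$\\
neither & $E$ & $(\N,<)$ & $\Gamma$
\end{tabular}
\end{center}
Here $E$ is an equivalence relation with one class of each finite size, $\Gamma$ is the countable random graph, and $M^\ast$ is obtained from $M$ by replacing each element with infinitely many copies.
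\end{theorem}

The implication follows from Theorem~\ref{thm:nfcp} and Lemma~\ref{lem:helly}(ii). The examples are verified in Appendix~\ref{app:land}.

\begin{remark}
The proof of the implication uses only Boolean combinations and equality tests. So from any class that is uniformly generatable but not online learnable, a bounded number of these operations produces a class that is not even almost uniformly generatable. In this sense, every separation of that kind is fragile.
\end{remark}

\section{Optimal Rates over the Reals}

The rate given by Lemma~\ref{lem:nip} comes from Ramsey's theorem and is very slow. In this section we find the correct rate for geometric classes.

Let $\Rcal$ be an expansion of the ordered real field, in a countable language, that is \emph{o-minimal}: every definable subset of $\R$ is a finite union of points and intervals. The real field is an example, and so is its expansion by $\exp$ \citep{wilkie}. We use the following facts \citep{vdd}.
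\begin{itemize}
\item[(O1)] The members of a definable family have a bounded number of connected components, each of which is path connected. Definable families have finite VC dimension.
\item[(O2)] If $A\ne\emptyset$ is definable, then $\dim(\overline A\setminus A)<\dim A$. For a definable map $\R^m\to\R^m$, almost every fiber is finite.
\item[(O3)] A definable set $Z\subseteq\R^l\times\R^m$ is a finite union of definable \emph{cells}. For each cell $C$ there is a coordinate projection $\pi:\R^m\to\R^{k'}$ that maps every nonempty fiber $C_b$, $b\in\R^l$, homeomorphically onto an open set, and $k'=\dim C_b$.
\end{itemize}
We first work in $\R^m$, and return to a countable example space afterwards.

\subsection{Moving a Data Point without Changing Signs}

Fix an $n$-set $S\subseteq\R^m$ and a radius $\rho>0$ such that the closed balls $B_x$ of radius $\rho$ around the points $x\in S$ are pairwise disjoint. A \emph{move} is an element of the compact space
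\[
\Omega:=\{(x,y):x\in S,\ y\in\partial B_x\}.
\]
We look for a random move that is unlikely to cross any given hypersurface. By duality, it is enough to show that no finite arrangement of hypersurfaces is crossed many times by every move. The next lemma says that such an arrangement must have many bounded intersections. The idea is to sample some of the hypersurfaces and walk outward from $x$. Whenever the walk meets a sampled hypersurface, it continues inside it. With probability at least $1/2$, the walk becomes trapped in $B_x$.

\begin{lemma}[Packing]\label{lem:walk}
Let $Z_1,\dots,Z_N\subseteq\R^m$ be closed definable sets. Put $Z_J:=\bigcap_{j\in J}Z_j$, and let $\kappa(J)$ be the number of bounded components of $Z_J$. Suppose that $Z_J$ is finite whenever $|J|=m$. Let $r\ge m$ be an integer such that, for every $x\in S$, every path from $x$ to $\partial B_x$ meets $Z_j$ for at least $r$ indices $j$. Then
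\[
\frac n2\le\sum_{1\le|J|\le m}\Bigl(\frac mr\Bigr)^{|J|}\kappa(J).
\]
\end{lemma}

\begin{proof}
Mark each index independently with probability $m/r$. Fix $x\in S$. The following procedure inspects the marks one at a time. It maintains a set $J$ of marked indices and a point $z\in Z_J\cap B_x$. Initially $J=\emptyset$ and $z=x$, where $Z_\emptyset=\R^m$.
\begin{enumerate}
\item If the component of $Z_J$ containing $z$ lies in $B_x$, stop and declare $x$ \emph{trapped}.
\item Otherwise, by (O1), there is a path in $Z_J\cap B_x$ from $z$ to $\partial B_x$. Choose one by a rule that depends only on the inspections made so far. List the uninspected indices $j$ for which $Z_j$ meets this path, in order of first meeting time, breaking ties by index. Inspect them in this order until a marked one is found.
\item If a marked index $j$ is found, move $z$ along the path to its first point in $Z_j$, add $j$ to $J$, and return to Step 1. If none is found, move $z$ to the end of the path, stop, and declare that $x$ \emph{escapes}.
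\end{enumerate}
If $|J|$ reaches $m$, then $Z_J$ is finite and $x$ is trapped. So the procedure terminates, and if $x$ escapes, then fewer than $m$ of the inspected indices are marked.

At the start of each iteration, every uninspected $Z_j$ that has been met by the route traveled so far contains the current point $z$. This is clear initially. It is preserved because, during an iteration, every set that meets the path before the stopping time is inspected. In an escaping iteration, all remaining sets that meet the path are inspected, including those through its starting point. Hence, if $x$ escapes, every $Z_j$ met by the whole route has been inspected. The route goes from $x$ to $\partial B_x$, so at least $r$ indices were inspected.

Each inspection reveals a fresh mark. The outcomes therefore form an initial segment of an i.i.d.\ Bernoulli$(m/r)$ sequence, and escape implies that its first $r$ terms contain fewer than $m$ ones. A binomial distribution with integer mean has that mean as a median \citep{kb80}. Thus
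\[
\Pr[x\text{ is trapped}]\ge\Pr[\Bin(r,m/r)\ge m]\ge\tfrac12 .
\]
If $x$ is trapped, then $B_x$ contains a component of $Z_J$ for some set $J$ of marked indices with $1\le|J|\le m$. Since the balls are disjoint, the number of trapped points is at most the sum of $\kappa(J)$ over such sets $J$. Taking expectations completes the proof.
\end{proof}

We now dualize. Minimax theorems can fail for games with infinitely many thresholds, so we first count only strict sign changes. These are open conditions on the move, which allows a compactness argument. Below, $\sgn$ takes values in $\{-1,0,1\}$.

\begin{lemma}[Duality]\label{lem:dual}
Let $\Pcal$ be a set of continuous definable functions $\R^m\to\R$ that is closed under adding constants. Let $c:\Pcal\to(0,\infty)$ be invariant under adding constants. Suppose there are numbers $b_1,\dots,b_m\ge0$ such that, for all $j\le m$, all $f_1,\dots,f_j\in\Pcal$ and almost all $a\in\R^j$, the set $\{f_1=a_1,\dots,f_j=a_j\}$ has at most $b_j\prod_ic(f_i)$ bounded components. If $\gamma>0$ satisfies
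\begin{equation}\label{eq:gamma}
\sum_{j=1}^m\frac{b_j}{j!}\Bigl(\frac m\gamma\Bigr)^j<\frac n2,
\end{equation}
then there is a random move $(x,y)$ with $\Pr[\sgn f(x)\ne\sgn f(y)]\le2\gamma\,c(f)$ for all $f\in\Pcal$.
\end{lemma}

\begin{proof}
Let $O_f:=\{(x,y)\in\Omega:f(x)f(y)<0\}$, which is open in $\Omega$. We claim that for every finite list $f_1,\dots,f_N\in\Pcal$, with total cost $\Lambda=\sum_jc(f_j)$, some move lies in $O_{f_j}$ for at most $\gamma\Lambda$ indices $j$.

Suppose instead that every move lies in at least $r$ of these sets, for an integer $r>\gamma\Lambda$. By repeating the list we may assume $r\ge m$. For $\tau>0$, let $U_\tau$ be the set of moves $(x,y)$ such that, for at least $r$ indices $j$, the values $f_j(x)$ and $f_j(y)$ have opposite signs and absolute values greater than $\tau$. The sets $U_\tau$ are open and increase to $\Omega$ as $\tau\downarrow0$. By compactness, $U_\tau=\Omega$ for some $\tau>0$.

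Choose $a\in(-\tau,\tau)^N$ outside a null set and let $Z_j:=\{f_j=a_j\}$. By (O2) and the hypothesis, $Z_J$ is finite when $|J|=m$, and $\kappa(J)\le b_{|J|}\prod_{j\in J}c(f_j)$ when $1\le|J|\le m$. By the intermediate value theorem, every path from a point $x\in S$ to $\partial B_x$ meets $Z_j$ for at least $r$ indices. Lemma~\ref{lem:walk} gives
\[
\frac n2\le\sum_{j=1}^mb_j\Bigl(\frac mr\Bigr)^j\frac{\Lambda^j}{j!}\le\sum_{j=1}^m\frac{b_j}{j!}\Bigl(\frac m\gamma\Bigr)^j,
\]
contradicting \eqref{eq:gamma}. This proves the claim.

For a finite $\Pcal_0\subseteq\Pcal$, consider the matrix with entries $\mathbf 1\{\omega\in O_f\}-\gamma c(f)$, with rows $\omega\in\Omega$ and columns $f\in\Pcal_0$. It has finitely many distinct rows. By the claim, against every rational mixture of columns some row has value at most $0$. By continuity, the same holds for every mixture. The finite minimax theorem gives a probability measure $\mu$ on $\Omega$ with $\mu(O_f)\le\gamma c(f)$ for all $f\in\Pcal_0$.

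Since $O_f$ is open, each of these constraints defines a closed subset of the weakly compact space of Borel probability measures on $\Omega$. Hence a single $\mu$ satisfies them for all $f\in\Pcal$. Finally, if $\sgn f(x)\ne\sgn f(y)$, then $(x,y)\in O_{f-1/s}\cup O_{f+1/s}$ for all large $s\in\N$. Fatou's lemma gives the bound $2\gamma c(f)$.
\end{proof}

For polynomials, the numbers $b_j$ come from a classical count of critical points. We use the two-homogeneous B\'ezout theorem \citep{ms87}: if $m+j$ polynomial equations in $(y,\lambda)\in\mathbb C^m\times\mathbb C^j$ have degrees at most $u_i$ in $y$ and $v_i$ in $\lambda$, then the number of isolated solutions is at most the coefficient of $\alpha^m\beta^j$ in $\prod_i(u_i\alpha+v_i\beta)$.

\begin{lemma}\label{lem:bezout}
Let $j\le m$, and let $p_1,\dots,p_j$ be polynomials on $\R^m$ of degrees $1\le d_i\le t$. For almost all $a\in\R^j$, the set $Z=\{p_1=a_1,\dots,p_j=a_j\}$ has at most $\binom mjt^{m-j}\prod_id_i$ bounded components.
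\end{lemma}

\begin{proof}
By Sard's theorem we may assume that $a$ is a regular value, so $Z$ is empty or a smooth manifold of dimension $m-j$. Let $w$ be a regular value of the map $Z\times\R^j\to\R^m$ given by $(y,\lambda)\mapsto\sum_i\lambda_i\nabla p_i(y)$. Consider the system
\[
p_i(y)=a_i\quad(i\in[j]),\qquad\sum_i\lambda_i\nabla p_i(y)=w .
\]
At a real solution, a vector in the kernel of the Jacobian is tangent to $Z\times\R^j$, and so it vanishes by the choice of $w$. Every real solution is therefore an isolated complex solution. Each bounded component of $Z$ is compact, and a maximizer of $\langle w,y\rangle$ on it gives a real solution. The coefficient of $\alpha^m\beta^j$ in $(\lfloor t\rfloor\alpha+\beta)^m\prod_i(d_i\alpha)$ is at most the stated bound.
\end{proof}

\begin{theorem}[Sign-preserving Moves]\label{thm:move}
There is a random move $(x,y)$ such that every nonzero real polynomial $p$ satisfies
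\[
\Pr[\sgn p(x)\ne\sgn p(y)]\le3e\,\deg(p)\,n^{-1/m}.
\]
\end{theorem}

\begin{proof}
Let $\gamma=\frac{3e}2n^{-1/m}$ and $t=1/(2\gamma)$. The bound is trivial for constants and for $\deg p>t$. Let $\Pcal$ consist of the polynomials with $1\le\deg p\le t$, let $c=\deg$, and let $b_j=\binom mjt^{m-j}$ as in Lemma~\ref{lem:bezout}. For $j\le m$ we have $m^j/j!\le m^m/m!\le e^{m-1}$. Hence
\[
\sum_{j=1}^m\frac{b_j}{j!}\Bigl(\frac m\gamma\Bigr)^j
=\gamma^{-m}\sum_{j=1}^m\binom mj2^{-(m-j)}\frac{m^j}{j!}
\le\gamma^{-m}e^{m-1}\Bigl(\frac32\Bigr)^m=\frac ne<\frac n2 .
\]
Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\begin{remark}
The move need not be small, since $\rho$ can be any number less than half the minimum distance in $S$. The theorem also covers the sign $0$. So if the data lie on a hypersurface of low degree, the new point lies on it with high probability.
\end{remark}

\subsection{Semialgebraic Classes}

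To return to a countable example space, let $M$ be a countable elementary substructure of $\Rcal$. This means that a sentence with constants from $M$ holds in $M$ if and only if it holds in $\Rcal$. For the real field we can take the field $\Alg$ of real algebraic numbers.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $S,F\subseteq M^m$ be finite, let $\varphi_1,\dots,\varphi_s$ be formulas over $M$, and let $\eta>0$. Suppose a random point of $\R^m\setminus F$ lies outside $h$ with probability at most $\beta_i$, for every $i$ and every set $h\supseteq S$ defined by $\varphi_i$ in $\Rcal$. Then some random point of $M^m\setminus F$ has the same property in $M$, with bounds $\beta_i+\eta$.
\end{lemma}

\begin{proof}
By (O1) and Theorem~\ref{thm:vc}, there are $y_1,\dots,y_L\in\R^m\setminus F$ such that each $h\supseteq S$ defined by $\varphi_i$ omits $y_j$ for at most $\lfloor(\beta_i+\eta)L\rfloor$ indices $j$. The existence of such points is a sentence with constants from $M$, so it holds in $M$. Choose one of the resulting points uniformly.
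\end{proof}

Let $\Hcal_{m,D}$ be the class of infinite subsets of $\Alg^m$ that are Boolean combinations of sign conditions on polynomials over $\Alg$ whose degrees sum to at most $D$. Such descriptions have finitely many shapes, so this is a definable class. Let $\deg h$ be the least $D\ge1$ with $h\in\Hcal_{m,D}$.

\begin{lemma}[Upper Bound in Theorem~\ref{thm:semi}]\label{lem:upper}
For every $n$-set $S\subseteq\Alg^m$ there is a random infinite set $Y\subseteq\Alg^m$ such that every infinite semialgebraic set $h\supseteq S$ satisfies $\Pr[Y\not\subseteq h]\le9\deg(h)\,n^{-1/m}$.
\end{lemma}

\begin{proof}
The bound is trivial for $h$ outside $\Hcal:=\Hcal_{m,n}$. Given a finite set $F$, choose $\rho$ so small that the spheres $\partial B_x$ avoid $F$, and take the move $(x,y)$ of Theorem~\ref{thm:move}. If $h\supseteq S$ and $y\notin h$, then one of the polynomials describing $h$ has different signs at $x$ and $y$. By a union bound, $\Pr[y\notin h]\le3eD\,n^{-1/m}$ for every real set $h\supseteq S$ with a description of total degree at most $D$.

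Since $3e<8.5$, Lemma~\ref{lem:transfer}, applied with one formula for each $D\le n$, shows that $\beta(h)=8.5\deg(h)\,n^{-1/m}$ is attainable at $S$. By (O1), the field $\Alg$ is NIP and has uniform finiteness, so Lemma~\ref{lem:nip} shows that $\Hcal$ meets the hypotheses of Lemma~\ref{lem:amp}. Apply that lemma with $\eta=\frac12n^{-1/m}$.
\end{proof}

\begin{lemma}[Lower Bound in Theorem~\ref{thm:semi}]\label{lem:lower}
Let $m,D\ge2$. If $n\le D^m$, then $\delta_n(\Hcal_{m,D})=1$. If $n>D^m$, then $\delta_n(\Hcal_{m,D})\ge D/(6m\,n^{1/m})$.
\end{lemma}

\begin{proof}
For the first claim, let $S=[D]^m$ and $g(u)=\prod_{a=1}^D(u-a)$. For $s\in[L]$, let $h_s$ be the zero set of
\[
p_s(y):=\sum_{i=1}^ms^{i-1}g(y_i).
\]
It contains $S$. Since $m\ge2$ and $\partial p_s/\partial y_1\ne0$ on $S$, it is infinite over $\R$, and hence over $\Alg$. If $y\notin S$, then $p_s(y)$ is a nonzero polynomial in $s$ of degree less than $m$. A uniformly random $h_s$ therefore omits $y$ with probability at least $1-m/L$. Apply Lemma~\ref{lem:basic}(ii) and let $L\to\infty$.

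For the second claim, let $k=\lceil n^{1/m}\rceil>D$ and $S=[k]^m$. The set $\Alg\setminus[k]$ consists of $k+1$ open intervals. Choose $\lfloor D/2\rfloor$ of them uniformly and let $U$ be their union. Independently, choose a uniform coordinate $i\in[m]$. The set $\{y:y_i\notin U\}$ belongs to $\Hcal_{m,D}(S)$. Every $y\notin S$ has a coordinate outside $[k]$, so it is omitted with probability at least $\lfloor D/2\rfloor/(m(k+1))$. Finally, $\lfloor D/2\rfloor\ge D/3$ and $k+1\le2n^{1/m}$.
\end{proof}

Lemmas~\ref{lem:basic}(i), \ref{lem:upper} and~\ref{lem:lower} give the rate.

\begin{theorem}[Rate for Semialgebraic Classes]\label{thm:semi}
Let $m,D\ge2$. Then $\delta_n(\Hcal_{m,D})=1$ for $n\le D^m$, and
\[
\frac{D}{6m\,n^{1/m}}\le\delta_n(\Hcal_{m,D})\le\frac{9D}{n^{1/m}}\qquad\text{for }n>D^m .
\]
In particular, failure probability $\delta\le1/2$ takes $\Theta_m((D/\delta)^m)$ examples. For $\delta=1/2$, the number of examples needed lies between $D^m$ and $(18D)^m$.
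\end{theorem}

A single generator achieves this rate, up to a constant, for all $n$ and $D$ at once.

\begin{corollary}
For each $m$ there is a randomized generator such that, for every infinite semialgebraic $h\subseteq\Alg^m$, every stream in $h$ and every $n$, the probability of failing after $n$ examples is at most $36\deg(h)\,n^{-1/m}$.
\end{corollary}

\begin{proof}
Redraw the set $Y$ of Lemma~\ref{lem:upper} whenever the number of distinct examples reaches $2^{jm}$, for $j\ge0$. Failure after $n$ examples requires that some draw with $j\ge j_0:=\lfloor\log_2n^{1/m}\rfloor$ is not contained in $h$. This has probability at most $\sum_{j\ge j_0}9\deg(h)2^{-j}\le36\deg(h)\,n^{-1/m}$.
\end{proof}

\begin{remark}\label{rem:slab}
Generation suffers from a curse of dimensionality even when prediction is easy. Consider the infinite sets $\{y\in\Alg^m:y_i\notin I\}$, where $i\in[m]$ and $I$ is an open interval. They have at most $m(d+1)^2$ traces on $d$ points, so their VC dimension is $O(\log 2m)$. Yet the second argument of Lemma~\ref{lem:lower}, with one interval, gives $\delta_n\ge1/(3m\,n^{1/m})$ for all $m,n\ge1$.
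\end{remark}

\subsection{Extension to O-minimal Classes}

The same method applies to every o-minimal class, and it adapts to the dimension of the hypotheses.

\begin{theorem}[Rate for O-minimal Classes]\label{thm:omin}
Let $M$ be a countable elementary substructure of $\Rcal$. Let $\Hcal$ be a definable class over $M^m$ whose members have dimension at most $k$, where $1\le k\le m$. Then $\delta_n(\Hcal)=O(n^{-1/k})$. For all $\Rcal$, $k$ and $m$, some such class has $\delta_n=\Omega(n^{-1/k})$.
\end{theorem}

\begin{proof}
We first prove a claim. For every definable family $\Fcal$ of subsets of $\R^q$, $q\ge1$, there is a constant $K$ such that every $n$-set, for all small $\rho$, has a random move $(x,y)$ with
\begin{equation}\label{eq:omin}
\Pr[x\in g,\ y\notin g]\le Kn^{-1/q}\qquad\text{for all }g\in\Fcal .
\end{equation}
For $g\in\Fcal$, let $A_0=g$ and $A_{i+1}=\overline{A_i}\setminus A_i$. By (O2), $A_{q+1}=\emptyset$. Since $A_i=\overline{A_i}\setminus A_{i+1}$, the set $g$ is a Boolean combination of $\overline{A_0},\dots,\overline{A_q}$. These are the zero sets of their distance functions, where the distance to the empty set is taken to be $1$.

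Let $\Pcal$ consist of all these distance functions and their shifts by constants. It is a definable family of continuous functions. By (O1), the hypothesis of Lemma~\ref{lem:dual} holds with $c=1$ and with all $b_j$ equal to some constant $B\ge1$. Put $\gamma=e(3B/n)^{1/q}$. If $\gamma\le1$, the left side of \eqref{eq:gamma} is at most $Be^q\gamma^{-q}=n/3$. Lemma~\ref{lem:dual} then bounds the probability in \eqref{eq:omin} by $2(q+1)\gamma$. If $\gamma>1$, this bound is trivial. The claim follows.

Now let $\Hcal=\Hcal_\varphi$, and write $h_b$ for the set defined by $\varphi(x;b)$ in $\Rcal$. By (O3), decompose $\{(b,x):x\in h_b\}$ into $Q$ cells. Let $S$ be a realizable $n$-set with $n>Q$, and fix a parameter $b_0$ of some member of $\Hcal(S)$. For some cell $C$, the fiber $C_{b_0}$ contains at least $n/Q>1$ points of $S$. Its projection $\pi$ is a homeomorphism onto an open subset of $\R^q$, where $1\le q\le k$.

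Apply the claim to the set $\pi(S\cap C_{b_0})$ and the family $\{\pi(C_{b'}\cap h_b):b,b'\}$. There are only $Q$ such families, so one constant $K$ serves for all of them. Given a finite set $F$, take $\rho$ so small that $y$ always lies in $\pi(C_{b_0}\setminus F)$. The preimage of $y$ in $C_{b_0}$ then avoids $F$, and it lies outside any given $h_b\supseteq S$ with probability at most $K(n/Q)^{-1/k}$. Lemma~\ref{lem:transfer} gives $\varepsilon_n(\Hcal)=O(n^{-1/k})$, and Lemma~\ref{lem:amp} gives the same bound for $\delta_n(\Hcal)$.

For the lower bound, use the class of Remark~\ref{rem:slab} inside $M^k\times\{0\}^{m-k}$.
\end{proof}

\begin{remark}
A fixed network architecture built from arithmetic, ReLU, sigmoid and softmax gates is definable in the real exponential field. Theorem~\ref{thm:omin} therefore applies to its infinite acceptance regions, with inputs and weights in $M$. It needs no bound on the weights and no margin assumption.
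\end{remark}

\section{Discussion and Future Directions}

For single classes, generation and prediction are incomparable. For structures, almost uniform generation is strictly stronger than online learning, which is strictly stronger than PAC learning. Over the reals, generation remains possible with high probability, at a rate governed by the dimension of the data. We close with three questions.

\medskip
\noindent\textbf{Probable Generatability without NIP.} Theorem~\ref{thm:nip} is a characterization only among NIP structures. NIP is not necessary, as $\Gamma^\ast$ shows. Uniform finiteness is not sufficient, as $\Gamma$ shows.

\begin{question}
Which structures without NIP are probably generatable?
\end{question}

\noindent\textbf{Dependence on the Dimension.} The two bounds in Theorem~\ref{thm:semi} differ by a factor of order $m$.

\begin{question}
Is $\delta_n(\Hcal_{m,D})\ge cDn^{-1/m}$ for an absolute constant $c>0$, whenever $m,D\ge2$ and $n>D^m$?
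\end{question}

\noindent\textbf{Efficiency.} The random move of Theorem~\ref{thm:move} is obtained by duality and compactness.

\begin{question}
For fixed $m$, can the rate $O(Dn^{-1/m})$ be attained by a generator that runs in polynomial time on rational data?
\end{question}

\appendix

\section{Proof of Theorem~\ref{thm:land}}\label{app:land}

For a relational structure $M$, the structure $M^\ast$ has universe $M\times\N$. Its relations are the pullbacks along the first projection of the relations of $M$, including equality. Two elements with the same first coordinate are \emph{twins}. Exchanging two twins is an automorphism of $M^\ast$.

\subsection{The Columns}

These are standard facts \citep{shelah,simon}. Algebraically closed fields are stable, as are structures consisting of one equivalence relation or of two nested ones. Infinite linear orders are NIP and unstable. In both $\Gamma$ and $\Gamma^\ast$, the neighborhoods of vertices have infinite VC dimension.

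\subsection{The First and Third Rows}

The theory of algebraically closed fields of characteristic zero is uncountably categorical, and hence NFCP \citep{keisler}. Theorem~\ref{thm:nfcp} gives the first row.

The structures $E$ and $(\N,<)$ lack uniform finiteness, so by Theorem~\ref{thm:nip} they are not probably generatable. In $\Gamma$, consider the class of neighborhoods. Given a generator and a stream listing an $n$-set $S$, there is a finite set $F$, disjoint from $S$, such that the output at time $n$ lies in $S\cup F$ with probability as close to $1$ as we like. Some vertex is adjacent to all of $S$ and to none of $F$. Hence $\delta_n=1$.

\subsection{The Second Row}

The order $(\mathbb Q,<)$ has uniform finiteness by quantifier elimination, so it is probably generatable by Theorem~\ref{thm:nip}.

We show that every structure $M^\ast$ is probably generatable. Consider a definable class of sets of $m$-tuples, each member of which is defined using at most $l$ elements as parameters or constants. Given a realizable $n$-set $S$, let $U$ be the set of elements that occur in its tuples, so that $|U|\ge n^{1/m}$. Choose $u\in U$ uniformly, and take a tuple $x\in S$ in which $u$ occurs. Partition the twins of $u$ outside $U$ into $|U|$ infinite sets, and choose one of them, $T$, uniformly. Let $Y$ consist of the images of $x$ under the transpositions $(u\ u')$ with $u'\in T$. This set is infinite.

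If the parameters of $h\supseteq S$ avoid $\{u\}\cup T$, then all these transpositions preserve $h$, and so $Y\subseteq h$. Each parameter lies in $\{u\}\cup T$ with probability at most $1/|U|$. Lemma~\ref{lem:basic}(i) gives $\delta_n\le l\,n^{-1/m}$.

Finally, none of the three structures in this row is NFCP. For $(\mathbb Q,<)$ and $\Gamma^\ast$, this follows from instability. In $E^\ast$, take an equivalence class made of $n$ twin classes, and remove each twin class in turn. The resulting $n$ sets have empty intersection, while any $n-1$ of them meet. They belong to one definable family for all $n$, so that family has infinite Helly number. By Theorem~\ref{thm:nfcp}, these structures are not almost uniformly generatable. \qed

\end{document}
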